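# How Sparse Can the Primal Be? Tight Worst-Case Bounds on Model Size in Large-Margin Extreme Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse solvers for Extreme Classification rest on the expectation that few confusing labels per sample lead to few nonzero weights. We determine how far this expectation holds in the worst case. Let $N$ points of the unit ball, with $K\ge3$ possible labels, be separated with margin 1 by a matrix of Frobenius norm at most $B$, and put $\kappa=\min\{K,B^2\}$. For $200\le B^2\le N$ and $0\le\epsilon\le1/64$, the worst-case number of nonzero weights that a linear classifier needs for training error $\epsilon$ is
$$\Theta\Big(\min\big\{B\sqrt{N\kappa},\ B^2(\log\kappa+1/\epsilon)\big\}\Big).$$
For example, when $N=K=B^2$, an exact fit takes $\Theta(K^{3/2})$ weights and a fit with 1% error takes $\Theta(K\log K)$. The lower bound applies to every training method. It holds on data where the Elastic-Net problem solved by PD-Sparse, with a large enough loss weight, has at most one active negative label per sample. For exact fitting with $K\le N$, we also settle the case $B^2>N$.

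## 1. Introduction

A linear classifier with $D$ features and $K$ labels has $DK$ weights. In Extreme Classification this is too many to store or evaluate, so the number of nonzero weights governs both memory and running time.

PD-Sparse (Yen et al., 2016) controls this number through duality. Under a max-margin loss, the dual matrix $A$ is supported on the correct and the most confusing labels of each sample. With a pure $\ell_1$ penalty and a design drawn from a continuous distribution, Corollary 1 of that paper gives $nnz(W^*)\le nnz(A^*)$. The solver, however, optimizes an Elastic-Net objective. Its authors note that the corollary does not cover this objective, and their complexity estimate relies on the empirical observation that a similar inequality holds. This leaves a basic question: if the margin is large and the dual is sparse, must an accurate sparse model exist at all?

One line of earlier work prunes a trained model. Discarding small weights is effective in practice (Babbar & Schölkopf, 2017), and the trade-off between sparsity and loss is well studied for a single predictor of bounded $\ell_1$ norm (Shalev-Shwartz et al., 2010). For a binary classifier with a Euclidean margin, Arora et al. (2018) keep each weight with probability proportional to its square. By Chebyshev's inequality, this gives $O(B^2/\epsilon)$ weights, and a union bound over labels gives $O(KB^2/\epsilon)$. Daliri et al. (2023) use the same probabilities, with randomness shared between vectors, and bound the variance of a single estimated inner product.

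A second line uses discrepancy theory to preserve the scores of all samples (Dadush et al., 2018; Grønlund et al., 2019; Reis & Rothvoss, 2022). Applied to each label, the $\ell_2$-to-$\ell_\infty$ approximate Carathéodory bound of Reis and Rothvoss gives $O(B\sqrt{NK\log N})$ weights. These results do not show what a multiclass classifier needs. It has to reproduce only the winning label, it may choose which samples to get wrong, and one dense weight vector can serve as a reference for all other labels.

In this paper we prove lower bounds that allow all of these freedoms, and we match them up to absolute constants in the ranges stated in the abstract. The main construction is a hierarchy of samples in which a classifier saves at most two weights per pair of labels for each sample it gives up. For the upper bound, we show that sharing the sampling randomness across labels replaces the factor $K/\epsilon$ by $\log K+1/\epsilon$. To our knowledge, the lower bounds and this simultaneous sampling bound are new.

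For PD-Sparse with constant loss weight and $K\le N$, the resulting scale is
$$N\cdot\min\{\sqrt K,\ \log K+1/\epsilon\}.$$
Every iterate can be pruned to this size while approximately keeping its scores on all but $\epsilon N$ samples. In the worst case no linear classifier of smaller order attains error $\epsilon\le 1/64$, even when $nnz(A^*)\le2N$.

## 2. Problem Formulation

A data set consists of $N$ pairs $(x_i,y_i)$, where $x_i\in\mathbb R^D$, $\|x_i\|_2\le1$, and $y_i$ belongs to a set of $K$ labels. The dimension is arbitrary, samples may repeat, and some labels may be unused. The design matrix $X$ has rows $x_i^T$. For $W=(w_k)\in\mathbb R^{D\times K}$, the margin of sample $i$ is
$$m_i(W)=\langle w_{y_i},x_i\rangle-\max_{k\ne y_i}\langle w_k,x_i\rangle .$$
The sample is an *error* if $m_i(W)\le0$, and its loss is $(1-m_i(W))_+$. Logarithms are natural, $1/0=\infty$, and $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

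**Worst-Case Model Size.** A data set is *$B$-separable* if some $W$ with $\|W\|_F\le B$ has $m_i(W)\ge1$ for all $i$. Let $S(N,K,B,\epsilon)$ be the least integer $S$ such that every $B$-separable data set admits a matrix with at most $S$ nonzero entries and at most $\epsilon N$ errors. The norm and margin of this sparse matrix are unrestricted. Throughout, $\kappa=\min\{K,B^2\}$.

**Theorem 1** (Sparsity versus Error)**.** *If $K\ge3$, $200\le B^2\le N$ and $0\le\epsilon\le1/64$, then*
$$S(N,K,B,\epsilon)\asymp\min\big\{B\sqrt{N\kappa},\ B^2(\log\kappa+1/\epsilon)\big\}.$$

For exact fitting the upper limit on $B$ can be removed, and the lower bound survives perturbation of the features.

**Theorem 2** (Exact Fitting)**.** *If $3\le K\le N$, $N\ge400$ and $B^2\ge576$, then*
$$S(N,K,B,0)\asymp\min\big\{N\kappa,\ B\sqrt{N\kappa}\big\}.$$
*For a fixed labeling, the lower bound holds throughout a nonempty open set of $B$-separable designs.*

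**Dual Sparsity and the Elastic Net.** PD-Sparse minimizes
$$\tfrac12\|W\|_F^2+\lambda\|W\|_1+C\sum_i(1-m_i(W))_+, \tag{1}$$
where $\|\cdot\|_1$ is the entrywise norm. For multilabel data, $m_i$ is the lowest score of a correct label minus the highest score of an incorrect one.

A dual matrix $A\in\mathbb R^{N\times K}$ is feasible if each row $i$ is nonnegative on correct labels and nonpositive elsewhere, and these two parts have the same absolute sum $t_i\in[0,C]$. The dual problem minimizes
$$G(A)=\tfrac12\|W(A)\|_F^2-\sum_it_i,\qquad W(A)=\mathrm{prox}_\lambda(X^TA), \tag{2}$$
where $\mathrm{prox}_\lambda$ is entrywise soft-thresholding. The solver of Yen et al. (2016) descends from $A=0$, so all its iterates satisfy $G(A)\le0$.

**Theorem 3** (Primal versus Dual Sparsity)**.**

*(a) Take multiclass or multilabel data in the unit ball, with $K\ge2$, $C>0$, $\lambda\ge0$ and $0\le\epsilon\le1$. Let $A$ be feasible, with $G(A)\le0$ and $N_A$ nonzero rows. Then some $\hat W$ with*
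$$nnz(\hat W)\lesssim\min\big\{N\sqrt{CK},\ CN_A(\log K+1/\epsilon)\big\}$$
*reproduces all $K$ scores of $W(A)$ to within $1/4$ on all but at most $\epsilon N$ samples.*

*(b) Let $3\le K\le N$, $N\ge200$ and $0\le\epsilon\le1/64$. There is a multiclass data set in the unit ball with the following two properties.*

- *For all $\lambda\ge0$ and $C\ge44+5\lambda\sqrt N$, the minimizer of (1) has zero loss, and every dual optimum has at most two nonzero entries per row.*
- *Every $\hat W$ with at most $\epsilon N$ errors has $nnz(\hat W)\gtrsim N\min\{\sqrt K,\ \log K+1/\epsilon\}$.*

The two parts match, for example, when $C=49$ and $\lambda\le N^{-1/2}$. Taking $\epsilon=0$ shows that the Elastic-Net solution can violate $nnz(W^*)\lesssim nnz(A^*)$ by a factor $\Omega(\sqrt K)$. So does every other linear classifier that fits the same data.

## 3. Algorithm

The upper bounds combine two pruning procedures. The first does not look at the data and may damage a few samples. The second uses the data and damages none. Lemmas 1 and 2 are proved in Appendix A.

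### 3.1. Pruning with Shared Thresholds

We apply threshold sampling, as in Daliri et al. (2023), to the columns of $W$ with a common rate $s>0$.

**Algorithm 1** Shared-Threshold Pruning

1. For each feature $j$, draw an independent $U_j$ uniformly from $(0,1)$.
2. For each nonzero $w_{jk}$, put $p_{jk}=\min\{1,sw_{jk}^2\}$.
3. Set $\hat w_{jk}=w_{jk}/p_{jk}$ if $U_j\le p_{jk}$. Set all other entries to zero.

**Lemma 1** (All Labels at Once)**.** *Algorithm 1 satisfies $E[nnz(\hat W)]\le s\|W\|_F^2$. If $\|x\|_2\le1$, $\eta>0$ and $s\eta^2\ge216\log(2K)$, then*
$$\Pr\big[\|(\hat W-W)^Tx\|_\infty>\eta\big]\le\frac{432}{s\eta^2}.$$

The error in a single score can be heavy-tailed. The point of the lemma is that one random variable dominates the heavy parts of all $K$ errors, so only the light parts need a union bound.

Sharing the thresholds is essential. Suppose $x=e_1$, $s\ge2$, and $w_{1k}=1/s$ for every $k$. With independent thresholds for different labels, some score would change by at least $1/2$ with probability $1-(1-1/s)^K$. This is small only if $s\gtrsim K$.

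### 3.2. Pruning by Partial Coloring

**Lemma 2** (All Samples at Once)**.** *Let $X$ have $N$ rows in the unit ball. For every vector $w$ and real $s\ge64$, there is a $\hat w$ with $nnz(\hat w)\le s$ and*
$$\|X(\hat w-w)\|_\infty\le256\sqrt N\,\|w\|_2/s.$$

This is an adaptation of the known support-reduction method (Grønlund et al., 2019; Reis & Rothvoss, 2022). Because we allow arbitrary real coefficients, a partial coloring suffices in each round and no logarithm is lost.

### 3.3. Upper Bounds

**Proposition 1.** *Let $\|W\|_F\le B$, $\|x_i\|_2\le1$ and $0\le\epsilon\le1$. Some $\hat W$ with*
$$nnz(\hat W)\lesssim\min\big\{N\kappa,\ B\sqrt{N\kappa},\ B^2(\log(2+\kappa)+1/\epsilon)\big\}$$
*satisfies $\|(\hat W-W)^Tx_i\|_\infty\le1/4$ for all but at most $\epsilon N$ indices $i$.*

*Proof.* Replace each column of norm at most $1/4$ by zero. This changes its scores by at most $1/4$ and leaves $K'\le16\kappa$ columns. We may assume $K'\ge1$. We treat the remaining columns in one of three ways.

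First, $Xw_k$ is a combination of at most $N$ columns of $X$. So $NK'$ weights reproduce the remaining scores exactly.

Second, Lemma 2 with $s=1024\sqrt N\|w_k\|_2\ge256$ changes the scores of label $k$ by at most $1/4$. By Cauchy–Schwarz, it uses at most $1024B\sqrt{NK'}$ weights in total.

Third, for $\epsilon>0$, apply Lemma 1 with $\eta=1/4$ and $s=3456\log(2K')+20736/\epsilon$. Each sample fails with probability at most $\epsilon/3$. By Markov's inequality, with probability at least $1/3$ there are at most $\epsilon N$ failures and at most $3sB^2$ nonzero weights. ∎

Changing each score by at most $1/4$ lowers a margin by at most $1/2$. This proves the upper bounds in Theorems 1 and 2. For Theorem 3(a), equation (2) and $G(A)\le0$ give $\|W(A)\|_F^2\le2CN_A$, and Proposition 1 applies.

## 4. Hard Instances

### 4.1. The Basic Block

If $d\ge16\log(4P)$, there are $c_1,\dots,c_P\in\{\pm1\}^d$ with
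$$|\langle c_k,c_l\rangle|\le d/2\qquad(k\ne l). \tag{3}$$
Indeed, by Hoeffding's inequality, random signs fail with probability at most $P^2e^{-d/8}<1$.

A *block* has integer parameters $P\ge1$, $n\ge200P$ and $h\ge0$. Put
$$d=\lceil16\log(4P)\rceil,\qquad M=d\,4^h,$$
so that $16\le d\le17\log(4P)$. The labels are $0,\pm1,\dots,\pm P$. For $z\in\mathbb R^M$, write $\phi(z)=(z,1)/2$. The last feature acts as a bias.

For $0\le i\le h$, partition $[M]$ into consecutive intervals of length $4^i$, called *cells of level $i$*. They form $d$ four-ary trees, whose roots are the *top cells*. For a cell $Q$ of level $i$, let $g_Q=2^{-i}\mathbf 1_Q$.

For $k\in[P]$, let $u_k$ equal $c_{kt}/\sqrt M$ on the $t$-th top cell, and let $u_{-k}=-u_k$. The $u_k$ and $g_Q$ are unit vectors, and
$$\langle u_k,u_l\rangle\le\tfrac12\quad(k\ne l),\qquad|\langle u_k,g_Q\rangle|\le d^{-1/2}\le\tfrac14. \tag{4}$$

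The *guard list* $\Gamma$ contains $\phi(g_Q)$ and $\phi(-g_Q)$ for every cell $Q$. Each appears $2^i$ times if $Q$ has level $i<h$, and $4^h$ times if $Q$ is a top cell. Hence
$$|\Gamma|=2\Big(M+\sum_{i<h}M2^{-i}\Big)\le6M.$$

The block consists of the following $n$ samples.

| Type | Feature vector | Label | Copies |
|---|---|---|---|
| Target, for each $k\ne0$ | $\phi(u_k)$ | $k$ | $\lfloor n/(4P)\rfloor$ |
| Decoy, for each $k\ne0$ | $\phi(u_k/2)$ | $0$ | $1$ |
| Guards | the list $\Gamma$ | $0$ | $\lfloor n/(24M)\rfloor$ |
| Filler | $\phi(0)$ | $0$ | the remainder |

The first three rows use at most $n/2$, $n/4$ and $n/4$ samples respectively.

For $\beta\in[0,1]$, define $W^\beta$ by
$$w_k=(8u_k,-2\beta)\quad(k\ne0),\qquad w_0=(0,6-2\beta), \tag{5}$$
with zero columns for any unused labels. At $\phi(z)$, label $k$ scores $4\langle u_k,z\rangle-\beta$ and label $0$ scores $3-\beta$.

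By (4), the correct label beats label $0$ by exactly 1 on each target, and beats label $k$ by exactly 1 on decoy $k$. It wins every other comparison by at least 2. Since $\|W^0\|_F^2=128P+36$, the block is $\sqrt{200P}$-separable.

### 4.2. Properties of a Block

The next three lemmas are proved in Appendix B. The first holds because correctly classified targets must leave distinct sign patterns on the supports of their weight vectors.

**Lemma 3** (Cost of Distinguishing Labels)**.** *If $h=0$, every matrix with at most $n/16$ errors on the block has at least $P\log(4P)/20$ nonzero entries.*

The second is the main step. A sparse weight vector needs large entries to recognize its target. The guards bound its sum over each cell, and their multiplicities make it expensive to ignore a guard.

**Lemma 4** (Cost of Passing the Guards)**.** *If $4^h\ge d$ and $n\ge24M$, every matrix with at most $n/(192\sqrt M)$ errors on the block has at least $P\sqrt M/4$ nonzero entries.*

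The third shows that the guards do not appear in the dual solution. They constrain sparse classifiers but have slack at the optimum of (1).

**Lemma 5** (Sparse Dual)**.** *If $\lambda\ge0$ and $C\ge44+5\lambda\sqrt M$, the minimizer of (1) on the block is $W^\beta$ for some $\beta\in[0,1]$. Every dual optimum has at most two nonzero entries per row.*

### 4.3. Lower Bounds

We now prove the lower bound of Theorem 1. Set
$$P=\min\Big\{\Big\lfloor\frac{K-1}2\Big\rfloor,\Big\lfloor\frac{B^2}{200}\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac{B^2}{200P}\Big\rfloor,\qquad n=\Big\lfloor\frac Nq\Big\rfloor.$$
Since $B^2\le N$, we have $n\ge200P$. Moreover,
$$P\ge\kappa/400,\qquad qP\ge B^2/400,\qquad n\ge N\kappa/(4B^2),\qquad d\ge\log\kappa. \tag{6}$$

Let $R=\min\{\sqrt{n/24},\,1/(768\epsilon)\}$. If $R\ge2d$, take the largest $h$ with $\sqrt M\le R$. Otherwise take $h=0$. In both cases $M\le n$.

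Place $q$ copies of the block on disjoint sets of features, each with its own bias and all with the same labels. Add fillers to the first copy until there are $N$ samples. Stacking $q$ copies of $W^0$ shows that this data set is $B$-separable.

Suppose $\hat W$ makes at most $\epsilon N\le2\epsilon qn$ errors. Then at least $q/2$ blocks contain at most $4\epsilon n$ errors each. Consider the rows of $\hat W$ belonging to one such block.

- If $R\ge2d$, then $\sqrt M>R/2\ge d$, so $4^h>d$. Also $n\ge24M$ and $4\epsilon n\le n/(192\sqrt M)$. Lemma 4 gives at least $PR/8$ nonzero entries.
- If $R<2d$, then $h=0$ and $4\epsilon n\le n/16$. Lemma 3 gives at least $Pd/340$ nonzero entries.

In either case the block contributes $\gtrsim P(R+d)$ entries. By (6),
$$nnz(\hat W)\gtrsim qP(R+d)\gtrsim B^2\Big(\min\Big\{\frac{\sqrt{N\kappa}}B,\frac1\epsilon\Big\}+\log\kappa\Big).$$
This is at least the expression in Theorem 1.

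For Theorem 3(b), take $B^2=N$, so that $\kappa=K$. Objective (1) splits over the blocks, and Lemma 5 applies to each because $M\le N$. The extra fillers have margin at least 2 at $W^\beta$, so they leave the optimum unchanged and have zero dual rows. ∎

The lower bound of Theorem 2 uses only the guards of level zero. It is proved in Appendix C.

## 5. Practical Issues

### 5.1. Pruning after Training

Algorithm 1 makes one pass over the nonzero weights and does not use the samples. Lemma 1 therefore applies equally to test points.

It also controls the training loss. Suppose $W$ has zero loss, and let $\Delta_i$ be the largest change in a score of sample $i$. The loss of $2\hat W$ on that sample is at most $(4\Delta_i-1)_+$. This is zero for the first two procedures in Proposition 1. For the third, its expectation is at most
$$4\int_{1/4}^\infty\frac{432}{s\eta^2}\,d\eta=\frac{6912}s\le\frac\epsilon3,$$
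and the same use of Markov's inequality applies. Conversely, every error costs loss at least 1. Hence Theorem 1 also holds with average loss at most $\epsilon$ in place of error rate at most $\epsilon$.

### 5.2. The Pure $\ell_1$ Penalty

Take the open set in Theorem 2 with $N=K=B^2$, and let $W$ be its separating matrix. If $0<\lambda<1/\|W\|_1$, every minimizer $W^*$ of the $\ell_1$-penalized total loss has loss below 1. It makes no errors, so $nnz(W^*)\gtrsim K^{3/2}$.

The inequality $nnz(W^*)\le nnz(A^*)$ of Yen et al. (2016) then yields a lower bound on the dual. For almost every design in this set, the average sample has $\Omega(\sqrt K)$ active labels.

### 5.3. Limitations

Our bounds are worst-case statements about linear classifiers in the given features. They are consistent with the small models that PD-Sparse finds on benchmarks. The hard instances contain one frequent label, and we do not determine the answer for balanced classes. We prove stability under perturbation only for exact fitting. For $B^2>N$ and $\epsilon>0$, Proposition 1 still holds, but we do not claim that it is tight.

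## 6. Appendix A: Proofs for Pruning

### 6.1. Proof for Lemma 1

The size bound follows by summing the $p_{jk}$.

Replacing $(W,\eta,s)$ by $(\sqrt s\,W,\sqrt s\,\eta,1)$, we may assume $s=1$. Put $L=\eta^2/36\ge6\log(2K)>1$, and discard coordinates with $x_j=0$. Entries with $w_{jk}=0$ or $|w_{jk}|\ge1$ are unchanged by the algorithm. Therefore
$$\langle\hat w_k-w_k,x\rangle=T_k-ET_k,\qquad T_k=\sum_{j:\,0<|w_{jk}|<1}\frac{x_j}{w_{jk}}\mathbf 1\{U_j\le w_{jk}^2\}.$$
Write $T_k=T_k'+T_k''$, where $T_k'$ collects the terms with $U_j>Lx_j^2$.

**Light terms.** The $j$-th term of $T_k'$ is
$$\frac{x_j}{w_{jk}}\mathbf 1\{Lx_j^2<U_j\le w_{jk}^2\}.$$
It has a fixed sign and absolute value at most $L^{-1/2}$, so it is within $L^{-1/2}$ of its mean. Its second moment is at most $x_j^2$. Bernstein's inequality gives $\Pr[|T_k'-ET_k'|>\sqrt L]\le2e^{-3L/8}$. Hence
$$\Pr\big[\max_k|T_k'-ET_k'|>\sqrt L\big]\le2Ke^{-3L/8}\le e^{-5L/24}\le2/L. \tag{7}$$

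**Heavy terms.** On the event $U_j\le w_{jk}^2$ we have $1/|w_{jk}|\le U_j^{-1/2}$. So, simultaneously for all $k$,
$$|T_k''|\le H:=\sum_j|x_j|U_j^{-1/2}\mathbf 1\{U_j\le Lx_j^2\}.$$
Integration gives $EH\le2\sqrt L$.

Let $Z_j=|x_j|U_j^{-1/2}\mathbf 1\{x_j^2/L<U_j\le Lx_j^2\}$. Then $H=\sum_jZ_j$ except with probability at most $\sum_jx_j^2/L\le1/L$. Again by integration,
$$\sum_jEZ_j^2\le2\log L,\qquad\sum_jEZ_j^4\le L.$$
Since $Z_j\ge0$, we have $E(Z_j-EZ_j)^4\le2EZ_j^4$. Using independence and $\log^2L\le4L/e^2$,
$$E\Big(\sum_j(Z_j-EZ_j)\Big)^4\le3(2\log L)^2+2L\le9L.$$
Markov's inequality and $\sum_jEZ_j\le2\sqrt L$ now give
$$\Pr[H>3\sqrt L]\le10/L. \tag{8}$$

Outside the events in (7) and (8), every $k$ satisfies
$$|T_k-ET_k|\le\sqrt L+H+EH\le6\sqrt L=\eta.$$
The failure probability is at most $12/L=432/\eta^2$. ∎

### 6.2. Proof for Lemma 2

We use the partial coloring theorem of Lovett and Meka (2015). Suppose finitely many vectors $v_i\in\mathbb R^\ell$ and numbers $b_i\ge0$ satisfy $\sum_ie^{-b_i^2/16}\le\ell/16$. Then some $\chi\in[-1,1]^\ell$ has $|\langle v_i,\chi\rangle|\le b_i\|v_i\|_2$ for all $i$, and $|\chi_j|=1$ for at least $\ell/2$ indices. Their statement has $|\chi_j|\ge1-\delta$ for arbitrarily small $\delta>0$, and this form follows by compactness.

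Assume $w\ne0$. Let $a_j$ be the columns of $X$, and put $\Lambda=\sqrt N\|w\|_2$. For a vector $z$, define $\mu(z)=\sum_j|z_j|\|a_j\|_2$. By Cauchy–Schwarz, $\mu(w)\le\Lambda$. Starting from $z=w$, we shrink the support while preserving $\mu$.

Suppose $z$ has $m>s$ nonzero entries. Let $J$ consist of the $\ell=\lceil m/2\rceil\ge32$ indices of its support with the smallest values of $|z_j|\|a_j\|_2$. Each of these values is at most $\tau=2\Lambda/m$. Thus the vectors $v_i=(z_jx_{ij})_{j\in J}$, for $i\in[N]$, satisfy $\sum_i\|v_i\|_2^2\le\ell\tau^2$.

Omit any zero $v_i$ and take $b_i=16\tau/\|v_i\|_2$. Since $e^{-y}\le1/(ey)$ for $y>0$,
$$\sum_ie^{-b_i^2/16}\le\sum_i\frac{\|v_i\|_2^2}{16e\tau^2}\le\frac\ell{32}.$$
Add the vector $v_0=(|z_j|\|a_j\|_2)_{j\in J}$ with $b_0=0$. It contributes $1\le\ell/32$ to the sum, so the theorem applies.

After possibly negating $\chi$, at least $\ell/4\ge m/8$ of its entries equal $-1$. Replace $z_j$ by $(1+\chi_j)z_j$ for $j\in J$. The support now has size at most $7m/8$. The value of $\mu$ is unchanged, because $1+\chi_j\ge0$ and $\langle v_0,\chi\rangle=0$. Each entry of $Xz$ changes by at most $16\tau=32\Lambda/m$.

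Repeat until the support has size at most $s$. The total change in each entry is at most $(32\Lambda/s)\sum_{r\ge0}(7/8)^r=256\Lambda/s$. ∎

## 7. Appendix B: Proofs for the Basic Block

Each target occurs at least $n/(8P)$ times. We will use the following consequence twice:

$(*)$ A matrix with at most $n/16$ errors misclassifies at most $P/2$ of the $2P$ distinct targets.

### 7.1. Proof for Lemma 3

Here $M=d$. For $k\ne0$, define $\sigma_k\in\{0,\pm1\}^d$ by $\sigma_{kj}=\mathrm{sign}(u_{kj})$ if $\hat w_{jk}\ne0$, and $\sigma_{kj}=0$ otherwise.

Suppose $\sigma_k=\sigma_l$ with $k\ne l$. Then $\hat w_k$ and $\hat w_l$ have the same support in $[d]$, and $u_k=u_l$ on that support. Consequently
$$\langle\hat w_k-\hat w_l,\phi(u_k)\rangle=\langle\hat w_k-\hat w_l,\phi(u_l)\rangle,$$
so at least one of the two targets is an error. Correctly classified targets therefore have distinct patterns $\sigma_k$.

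By $(*)$, their number $T$ is an integer with $T\ge3P/2$, which implies $T\ge(4P)^{1/2}$. Let $\bar s$ be the average support size of their patterns. By Jensen's inequality,
$$Te^{-5\bar s}\le\sum_{\sigma\in\{0,\pm1\}^d}e^{-5\,nnz(\sigma)}=(1+2e^{-5})^d\le(4P)^{34e^{-5}}\le(4P)^{1/4}.$$
Hence $\bar s\ge\log(4P)/20$, and $nnz(\hat W)\ge T\bar s\ge P\log(4P)/20$. ∎

### 7.2. Proof for Lemma 4

Let $m$ be the number of errors on one copy of $\Gamma$, counted with multiplicity. The block contains at least $n/(48M)$ copies of $\Gamma$, so
$$m\le\sqrt M/4<4^h.$$
Call a cell $Q$ *broken* if $\phi(g_Q)$ or $\phi(-g_Q)$ is an error. By the multiplicities in $\Gamma$, no top cell is broken, and
$$\sum_{Q\text{ broken}}2^{\mathrm{level}(Q)}\le m. \tag{9}$$

**Removing the common reference.** By $(*)$, for at least $P/2$ indices $k\in[P]$ both targets $\phi(\pm u_k)$ are correct. Fix such a $k$ and write
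$$\hat w_{\pm k}-\hat w_0=(v_\pm,-\theta_\pm).$$
The targets give $\pm\langle v_\pm,u_k\rangle>\theta_\pm$. Each unbroken cell gives $|\langle v_\pm,g_Q\rangle|<\theta_\pm$, and in particular $\theta_\pm>0$.

Put $v=v_+-v_-$ and $\theta=\theta_++\theta_-$. Then
$$\langle v,u_k\rangle>\theta,\qquad\Big|\sum_{j\in Q}v_j\Big|<2^{\mathrm{level}(Q)}\theta\quad\text{for unbroken }Q. \tag{10}$$
The possibly dense vector $\hat w_0$ has cancelled, so $nnz(v)\le nnz(\hat w_k)+nnz(\hat w_{-k})$.

**Covering the broken coordinates.** Among the unbroken cells that have a broken child, let $\mathcal F$ be those maximal under inclusion. They are pairwise disjoint. Charging each to one of its broken children and using (9),
$$\sum_{Q\in\mathcal F}2^{\mathrm{level}(Q)}\le2m.$$

Every broken singleton lies in a member of $\mathcal F$. Indeed, it has a lowest unbroken ancestor, since top cells are unbroken, and that ancestor has a broken child. By (10), it follows that $|v_j|<\theta$ for all $j\notin\bigcup\mathcal F$.

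On each cell, $u_k$ is constant with absolute value $M^{-1/2}$. Therefore
$$\sqrt M\,\theta<\sqrt M\langle v,u_k\rangle\le\sum_{Q\in\mathcal F}\Big|\sum_{j\in Q}v_j\Big|+\sum_{j\notin\bigcup\mathcal F}|v_j|\le\theta\big(2m+nnz(v)\big).$$
Thus $nnz(v)>\sqrt M-2m\ge\sqrt M/2$. Summing over at least $P/2$ disjoint pairs of labels proves the lemma. ∎

### 7.3. Proof for Lemma 5

A pair $(W,A)$ is optimal exactly when $W=\mathrm{prox}_\lambda(X^TA)$ and each row of $-A/C$ is a subgradient of that sample's loss with respect to its scores. At $W^\beta$, the comparisons following (5) reduce the second condition to these requirements:

- The row of a target of label $k$ is $t(e_k-e_0)$ for some $t\in[0,C]$.
- The row of decoy $k$ is $t(e_0-e_k)$ for some $t\in[0,C]$.
- All other rows vanish.

By continuity, choose $\delta\in[0,6+\lambda]$ with
$$(\delta/2-\lambda)_++(P\delta-\lambda)_+=6,$$
and define $2\beta=(\delta/2-\lambda)_+$. The second summand is at least twice the first, so $\beta\in[0,1]$.

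Put $p=\delta+32+4\lambda\sqrt M$. Assign $t=p$ to one copy of each target, $t=0$ to its other copies, and $t=p+\delta$ to each decoy. This is feasible because
$$p+\delta\le44+2\lambda+4\lambda\sqrt M\le C.$$

For $k\ne0$, column $k$ of $X^TA$ is
$$p\,\phi(u_k)-(p+\delta)\phi(u_k/2)=\big((8+\lambda\sqrt M)u_k,\ -\delta/2\big).$$
Column $0$ is minus the sum of these columns, which equals $(0,P\delta)$. Columns of unused labels vanish. Every entry of $u_k$ has absolute value $M^{-1/2}$, so soft-thresholding gives exactly (5).

Hence $W^\beta$ is optimal, and it is unique by strong convexity. Every dual optimum satisfies the three requirements above, so it has at most two nonzero entries per row. ∎

## 8. Appendix C: Lower Bound for Theorem 2

In this appendix, set
$$M=\lfloor N/4\rfloor,\qquad P=\min\Big\{\Big\lfloor\frac{K-1}2\Big\rfloor,\ M,\ \Big\lfloor\frac{B^2}{576}\Big\rfloor\Big\},\qquad\gamma=\max\Big\{\frac{24\sqrt P}B,\frac4{\sqrt M}\Big\}.$$
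Then $P\ge1$, $P\asymp\kappa$ and $\gamma\le1$. Since $N\ge400$, we have $M\ge16\log N\ge16\log(4P)$. Take sign vectors of length $M$ satisfying (3), and normalize them to unit vectors $u_1,\dots,u_P$. Put $u_{-k}=-u_k$.

**The design.** Use the $2P$ targets $\phi(\gamma u_k)$ with label $k$, and the $2M$ guards $\phi(\pm e_j)$ with label $0$. Fill up to $N$ samples with $\phi(0)$, also of label $0$.

Let $w_k=(16u_k/\gamma,0)$ for $k\ne0$ and $w_0=(0,8)$, with zero columns for unused labels. On a target, the correct label scores 8 and all others score at most 4. On a guard or filler, label $0$ scores 4 and all others score at most $8/(\gamma\sqrt M)\le2$. So every margin is at least 2, and
$$\|W\|_F^2=512P/\gamma^2+64\le576P/\gamma^2\le B^2.$$

Choose an open neighborhood of this design in which all rows stay in the unit ball and $W$ keeps margin at least 1. Shrink it so that each row that was $\phi(z)$ is a positive multiple of some $\phi(z')$ with $\|z'-z\|_\infty\le1/(4M)$. Positive scaling of a row does not affect whether it is an error. Also,
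$$|\langle v,z'-z\rangle|\le\|v\|_\infty/4\qquad\text{for all }v\in\mathbb R^M. \tag{11}$$

**The bound.** Let $\hat W$ make no errors on a design in this neighborhood. For $k\in[P]$, write $\hat w_{\pm k}-\hat w_0=(v_\pm,-\theta_\pm)$. The guards and (11) give $\theta_\pm>\frac34\|v_\pm\|_\infty$. The targets and (11) then give
$$\pm\gamma\langle v_\pm,u_k\rangle>\theta_\pm-\tfrac14\|v_\pm\|_\infty>\tfrac12\|v_\pm\|_\infty.$$

Add these two inequalities and put $v=v_+-v_-$. Then
$$\tfrac12\|v\|_\infty<\gamma\langle v,u_k\rangle\le\gamma\,nnz(v)\,\|v\|_\infty/\sqrt M.$$
Hence $nnz(\hat w_k)+nnz(\hat w_{-k})\ge nnz(v)>\sqrt M/(2\gamma)$. Summing over $k\in[P]$,
$$nnz(\hat W)>\frac{P\sqrt M}{2\gamma}=\min\Big\{\frac{B\sqrt{PM}}{48},\frac{PM}8\Big\}\gtrsim\min\big\{B\sqrt{N\kappa},\ N\kappa\big\}.\qquad∎$$
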